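# Root-Mean-Square Tubes for Worst-Case Dual-level Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A dual-level controller plans some inputs once every $N$ steps and adjusts the others at every step. Whether a strongly coupled plant can be run in this way, under hard constraints and unknown bounded disturbances, is usually checked by sufficient conditions. This paper gives a two-sided answer for stabilizable and detectable linear systems with measured state, $r$ box-bounded disturbances, and symmetric bounds on $p$ inputs and outputs. Up to a factor of order $\sqrt{Nr\ln(2Np)}$, the achievable worst-case bounds are determined by two relaxations: control with one slow period of disturbance preview, and control of variances under white noise. The second is a semidefinite program. The factor is independent of the order, poles and couplings of the plant. For example, consider a single-rate plant with one input, one output, and an input disturbance no larger than the input bound. Any achievable root-mean-square bounds, multiplied by 18, can then be enforced at all times against every such disturbance. We also show that, if slow inputs may follow a precomputed sequence, one Riccati equation certifies periods for which every single-layer controller with bounded slow inputs has a dual-level counterpart within given tolerances. The controllers are nonlinear and rest on the method behind the recent proof of the Komlós conjecture. The bounds above are existence results. An explicit variant adds a logarithmic dependence on the closed-loop memory.

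## I. Introduction

In many processes, some variables must react promptly while others should be adjusted only occasionally. If the plant has well separated modes, singular perturbation theory supplies one regulator for each time scale [2]. Often the modes are not separated, and the separation must be imposed by the controller. Zhang, Jiang, Yu, Xu and Li [1] posed this problem for linear systems with input constraints and bounded disturbances, and proposed two dual-level model predictive control (MPC) algorithms. Their work raises a basic question: which plants admit a dual-level controller, and how much of each constraint must be reserved for the disturbances?

Robust MPC usually computes this reserve by propagating the disturbances through a linear or affine feedback [3], [4]. For box-bounded disturbances, the width of the resulting tube is the $\ell_1$ norm of an impulse response. Under white noise, the root-mean-square (RMS) value of the same signal is the $\ell_2$ norm. The ratio of these norms can grow like the square root of the response length, and multi-timescale systems have long responses.

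Hierarchical and multirate designs with constraint guarantees include [1], [5], [6], [7]; see [8] for the general problem of layered architectures. These works certify particular schemes. For single-rate systems, the optimal peak-to-peak gain was studied for linear controllers in [9] and for nonlinear ones in [10], [11], and nonlinear controllers can do strictly better [12]. The nonlinear optimum is described by a recursion on invariant sets, which does not reveal its size.

Motivated by this question, we prove that worst-case dual-level control splits into a preview problem and a variance problem. The high level forecasts the disturbance over the next slow period and plans as if the forecast were exact. A linear regulator, designed for white noise, handles the forecast error. The forecast need not be accurate. It is chosen so that its errors never accumulate in the linear loop. In the setting of Section II, the results are as follows.

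i) The tube around the plan can be limited to $O(\sqrt{Nr\ln(2Np)})$ times the RMS value, for all disturbances and all times. This gives upper and lower bounds, matching up to that factor, on what any dual-level controller can achieve (Theorem 2). The factor is sharp in the sense of Proposition 3, and the theorem is false for affine controllers (Proposition 4).

ii) If the slow inputs are bounded and need not be held constant, a scalar Riccati condition allows any single-layer controller to be converted into a dual-level one within prescribed tolerances (Theorem 3). No open-loop separation is assumed.

iii) For disturbances that enter with the inputs, and again without a hold, an incremental version is offset-free and needs no prior disturbance bound (Theorem 4).

The closest mathematical work is in discrepancy theory. Guo, Fang and Lu [13] proved the Komlós conjecture using Banaszczyk's transform [14] and a density from Smirnov and Vershynin [15]. Karingula and Lovett [16] gave an elementary version based on sorting pairs of masses. The sorting step, the density and its shift estimate in Appendix A are taken from these works, which choose signs off-line. We observe that Banaszczyk's transform is the robust predecessor set of a forecasting game, so the argument yields a causal strategy. We also add a clipping step. It brings the forecast amplitude arbitrarily close to the disturbance amplitude and makes the dependence on the number of constraints logarithmic, which is needed for the sharp dependence on $N$.

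Section II formulates the problem. Section III presents the dual-level algorithm and the main results, and Section IV its incremental form. Examples are given in Section V and conclusions in Section VI. All proofs are in the Appendix.

**Notation:** $(a,b)$ denotes a stacked vector, and inequalities between vectors are componentwise. We write $\Delta a(h)=a(h)-a(h-1)$, $X^\dagger$ for the pseudoinverse, and $\preceq$ for the semidefinite order. The fast and slow time indices are $h$ and $k$. Period $k$ consists of the times $kN,\dots,kN+N-1$.

## II. Problem formulation

In deviations from a steady state, the plant is

$$
\begin{aligned}
x(h+1)&=Ax(h)+B_su_s(h)+B_fu_f(h)+Ew(h),\\
y(h)&=Cx(h),\qquad x(0)=0,
\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$, $u_s\in\mathbb R^{m_s}$, $u_f\in\mathbb R^{m_f}$, and $w(h)\in[-1,1]^r$ is unknown. Either group of inputs may be empty. Put $u=(u_s,u_f)$ and $B=[B_s\ B_f]$. The constrained signals are $z=(y,u)\in\mathbb R^p$. The following assumption holds throughout.

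**Assumption 1.** The pair $(A,B)$ is stabilizable, $(A,C)$ is detectable, and the state is measured.

Fix $N\ge1$. The *plan* for period $k$ is

$$U(k)=(u_s(kN),\dots,u_s(kN+N-1)).$$

It must lie in a given subspace $\mathcal V$. The slow inputs are *held* if $\mathcal V$ consists of the constant sequences, and *freely planned* if $\mathcal V=\mathbb R^{Nm_s}$. We consider two classes of controllers, both allowed to be nonlinear and time-varying.

- A **dual-level controller** chooses $U(k)$ from $w(0),\dots,w(kN-1)$, and $u_f(h)$ from $w(0),\dots,w(h-1)$.
- A **previewing controller** chooses all inputs of period $k$ from $w(0),\dots,w(kN+N-1)$.

Ordinary single-layer controllers are the freely planned dual-level controllers with $N=1$.

Performance is described by three kinds of nonnegative vectors in $\mathbb R^p$.

(i) **Peak level:** $\gamma$ is a peak level if some dual-level controller ensures $|z_i(h)|\le\gamma_i$ for all $i$, $h$ and $w$.

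(ii) **Preview level:** $\rho$ is a preview level if some previewing controller ensures $|z_i(h)|\le\rho_i$ for all $i$, $h$ and $w$.

(iii) **RMS level:** $\sigma$ is an RMS level if some dual-level controller ensures $\mathbb E z_i(h)^2\le\sigma_i^2$ for all $i$ and $h$ when the entries of $w$ are independent uniform signs.

The objective is to determine the peak levels.

**Remark 1.** These controllers can be implemented from state measurements, since $x(h+1)$ reveals $Ew(h)$. If $E$ has a kernel, one uses any point of the box with the same image. An input that the low level may also correct, as in [1], is counted in $u_f$.

## III. Dual-level algorithm

### A. Forecaster at the high level

Consider first a scalar sequence $w(k)\in[-1,1]$. A *forecaster* is a deterministic rule that produces $\hat w(k)$ from $w(0),\dots,w(k-1)$. Given square-summable impulse responses $g_1,\dots,g_q$, its filtered errors are

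$$
\zeta_i(k)=\sum_{t=0}^{k}g_i(k-t)\,\big(w(t)-\hat w(t)\big).\tag{2}
$$

For $\theta\in(0,1]$, define

$$
c(q,\theta)=6\sqrt{\ln(360\,q/\theta^2)}.\tag{3}
$$

**Theorem 1.** For all square-summable $g_1,\dots,g_q$ and all $\theta\in(0,1]$, there is a forecaster such that

$$
|\hat w(k)|\le1+\theta,\qquad |\zeta_i(k)|\le c(q,\theta)\,\|g_i\|_2\tag{4}
$$

for all $i$, all $k$ and all sequences $w$ in $[-1,1]$.

An adversary can make every single error at least one in magnitude. It nevertheless cannot align the errors with any of the filters.

The proof of Theorem 1 does not give an efficient rule, so we also provide an explicit one. It combines exponential potentials [17] with a forgetting factor in the spirit of [18]. Discard the zero filters, put $\bar g_i=g_i/\|g_i\|_2$, fix a memory $L\ge1$, and let $\eta=\sqrt{2+2\ln(2q(L+1))}$. For $s=\pm1$ and $k\le t<k+L$, set

$$
\begin{aligned}
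\psi_{is}(j,e)&=\exp\!\big(s\eta\,\bar g_i(j)\,e-\eta^2\bar g_i(j)^2/2\big),\\
W_{ist}(k)&=\prod_{j=\max\{0,t-L+1\}}^{k-1}\exp(-1/L)\,\psi_{is}\big(t-j,\,w(j)-\hat w(j)\big).
\end{aligned}\tag{5}
$$

With $\phi_k(e)=\sum_{i,s,t}W_{ist}(k)\psi_{is}(t-k,e)$, the forecast solves the scalar convex problem

$$
\hat w(k)\in\arg\min_{|a|\le1}\ \max\{\phi_k(1-a),\ \phi_k(-1-a)\}.\tag{6}
$$

**Proposition 1.** For every sequence $w$ in $[-1,1]$, the forecaster (6) satisfies $|\hat w(k)|\le1$ and

$$|\zeta_i(k)|\le\eta\|g_i\|_2+2\sum_{t\ge L}|g_i(t)|.$$

### B. Linear regulator at the low level

Let $\xi$ consist of $x$ and a buffer that stores the latest plan, in coordinates on $\mathcal V$. Let $j=h\bmod N$. The decision is $v=(U,u_f)$ when $j=0$, and $v=u_f$ otherwise. Then (1) becomes a periodic system

$$
\xi(h+1)=\Phi_j\begin{bmatrix}\xi(h)\\v(h)\end{bmatrix}+\bar Ew(h),\qquad
z(h)=\Psi_j\begin{bmatrix}\xi(h)\\v(h)\end{bmatrix},\tag{7}
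$$

with $\xi(0)=0$ and $\bar Ew=(Ew,0)$. Consider the semidefinite constraints, with indices modulo $N$,

$$
S_j=\begin{bmatrix}X_j&Y_j^\top\\Y_j&Z_j\end{bmatrix}\succeq0,\quad
X_{j+1}=\Phi_jS_j\Phi_j^\top+\bar E\bar E^\top,\quad
(\Psi_jS_j\Psi_j^\top)_{ii}\le\sigma_i^2.\tag{8}
$$

The next statement is a periodic form of a standard fact of covariance control [19].

**Proposition 2.** A vector $\sigma$ is an RMS level if and only if (8) is feasible. In that case it is attained by $v=K_j\xi$, where $K_j=Y_jX_j^\dagger$.

Split the disturbance into $Nr$ scalar *streams* $w_\alpha(k)=w_l(kN+j')$, indexed by $\alpha=(j',l)$. By periodicity, the response under $v=K_j\xi$ has the form

$$
z_i(kN+j)=\sum_\alpha\sum_{t=0}^kg^\alpha_{ij}(k-t)\,w_\alpha(t).\tag{9}
$$

Computing its variance and letting $k\to\infty$ gives

$$
\sum_\alpha\|g^\alpha_{ij}\|_2^2\le\sigma_i^2\qquad\text{for all }i,j.\tag{10}
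$$

Each stream $\alpha$ receives its own forecaster from Theorem 1, built for the $Np$ filters $g^\alpha_{ij}$.

### C. Summary of the dual-level algorithm

**Algorithm 1.** Choose a previewing controller and gains $K_j$, and set $\bar x(0)=0$. For each $k\ge0$:

- **h1)** Forecast every stream, which gives $\hat w$ over period $k$.
- **h2)** Feed $\hat w/(1+\theta)$ to the previewing controller and multiply its inputs by $1+\theta$ to obtain $\bar u$. Compute $\bar x$ over the period from (1), driven by $(\bar u,\hat w)$.
- **h3)** Let $\xi$ consist of $x-\bar x$ and a buffer for plan corrections. Compute the correction from $K_0\xi$, add it to the plan of $\bar u_s$, and commit the sum.

At each time $h$ of period $k$:

- **l1)** Apply $\bar u_f(h)$ plus the fast component of $K_j\xi(h)$.
- **l2)** Measure $x(h+1)$ and recover $w(h)$.

**Theorem 2.** Under Assumption 1, the following hold for every $N$, $\mathcal V$ and $\theta\in(0,1]$.

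(1) If $\rho$ is a preview level and $\sigma$ is an RMS level, then Algorithm 1, run with controllers attaining them, attains the peak level

$$
\gamma=(1+\theta)\,\rho+c(Np,\theta)\sqrt{Nr}\;\sigma.\tag{11}
$$

If $\sigma\neq0$, then $p$ may be replaced by the number of nonzero entries of $\sigma$.

(2) Conversely, every peak level is both a preview level and an RMS level.

Fix positive bounds $\bar z\in\mathbb R^p$. Let $\gamma_N^*$ and $\sigma_N^*$ be the infima of the scalars $t$ for which $t\bar z$ is, respectively, a peak level and an RMS level with period $N$.

**Corollary 1.** Let the slow inputs be freely planned.

(1) For every $E$ and every $\theta\in(0,1]$,

$$
\max\{\gamma_1^*,\sigma_N^*\}\le\gamma_N^*\le(1+\theta)\gamma_1^*+c(Np,\theta)\sqrt{Nr}\,\sigma_N^*.\tag{12}
$$

(2) Suppose that $E=BM$, and that the bound on each input is at least the $\ell_1$ norm of the corresponding row of $M$. If $\bar z$ is a peak level, then (8) is feasible with $\sigma=\bar z$. If (8) is feasible with $\sigma=\bar z$, then $\big(2+c(Np,1)\sqrt{Nr}\big)\bar z$ is a peak level. For $N=r=1$ and $p=2$, this factor is less than 18.

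Thus, once the single-layer problem is understood, a semidefinite program determines the worst-case performance at every slow period up to the stated factor. In the case of part (2), the semidefinite program alone suffices.

**Remark 2.** With the explicit forecaster (6) and $q=Np$, the same proof gives the peak level

$$\rho_i+\eta\sqrt{Nr}\,\sigma_i+2\max_j\sum_\alpha\sum_{t\ge L}|g^\alpha_{ij}(t)|.$$

The last term decays geometrically in $L$ for a stabilizing regulator. For a deadbeat regulator it vanishes once $L$ is large enough.

### D. Imposing time-scale separation on a single-layer controller

In this subsection, the initial state is arbitrary and $Ew(h)$ is replaced by an arbitrary sequence $d(h)\in\mathbb R^n$. Take any causal state-feedback controller, for example a fast MPC, whose slow inputs are scaled to lie in $[-1,1]$. Denote its closed-loop signals by $x^\circ$, $y^\circ$ and $u^\circ$.

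Choose tolerances $\delta=(\delta_y,\delta_s,\delta_f)>0$, with all entries of $\delta_s$ at most one. Let $x^\top Px$ be the optimal value of $\sum_h\sum_i z_i(h)^2/\delta_i^2$ for the undisturbed, unconstrained, single-rate plant started at $x$. Thus $P$ solves a Riccati equation. Define

$$\Lambda=\operatorname{tr}(B_s^\top PB_s).$$

**Theorem 3.** Let the slow inputs be freely planned, let $\theta\in(0,1]$, and suppose that

$$
37\,m_sN\Lambda\,\ln(360Np/\theta^2)\le1.\tag{13}
$$

Then there is a causal state-feedback controller that commits its slow inputs at the times $kN$ and ensures, componentwise,

$$
|y-y^\circ|\le\delta_y,\qquad |u_f-u_f^\circ|\le\delta_f,\qquad |u_s|\le1+\theta+\delta_s\tag{14}
$$

at all times, for every initial state and every $d$.

Input constraints are therefore met if the single-layer controller is designed with the margins in (14). The plant may be unstable and strongly coupled. What matters is the cost $\Lambda$ of repairing a one-step error in the slow inputs.

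## IV. Incremental dual-level algorithm

We now remove the need to know a bound on the disturbance.

**Theorem 4.** Let $E=BM$, let the slow inputs be freely planned, and let $v=K_j\xi$ exponentially stabilize (7) with RMS level $\sigma$. Define $\gamma$ by (11), where $\rho$ is zero on the outputs and consists of the row $\ell_1$ norms of $M$ on the inputs. Then there are $\lambda\in(0,1)$ and a dual-level controller such that, for every sequence $w$ in $\mathbb R^r$ and every $h$ in period $k$,

$$
|z_i(h)|\le\gamma_i\max_{0\le t<(k+1)N}\lambda^{\,k-\lfloor t/N\rfloor}\|w(t)\|_\infty.\tag{15}
$$

To obtain integral action, consider the plant $x(h+1)=Ax(h)+B(u(h)+M\ell(h))$ with an unknown load $\ell$, and set $u(-1)=0$ and $\ell(-1)=0$. Put $w=\Delta\ell$ and $\nu(h)=u(h-1)+M\ell(h-1)$. Then

$$
\begin{bmatrix}x\\\nu\end{bmatrix}(h+1)=\begin{bmatrix}A&B\\0&I\end{bmatrix}\begin{bmatrix}x\\\nu\end{bmatrix}(h)+\begin{bmatrix}B\\I\end{bmatrix}\big(\Delta u(h)+Mw(h)\big).\tag{16}
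$$

With input $\Delta u$ and output $(y,\nu)$, this system satisfies Assumption 1. Stabilizing gains $K_j$ exist: take a stabilizing single-rate feedback and precompute its slow inputs along the nominal trajectory.

Theorem 4 then bounds $y$, $\nu$ and $\Delta u$ in terms of the recent load increments. If $\Delta\ell\to0$, then $y\to0$ and $u+M\ell\to0$, so the regulation is offset-free.

## V. Examples

### A. Sharpness of the factor

**Proposition 3.** There is a universal $c_0>0$ with the following property. For all $N,r,p_y\ge1$, there is a stable plant with $r$ freely planned slow inputs, no fast input, $p_y$ outputs and $E=B$, such that:

- the input $u=0$ gives RMS value at most one on every output;
- under any dual-level controller with $\|u\|_\infty\le2$, some disturbance drives some output to magnitude at least $c_0\sqrt{Nr\ln(2Np_y)}$.

For these plants, Theorem 2 gives $\|u\|_\infty\le2$ and $\|y\|_\infty\le6\sqrt{Nr\ln(360Np_y)}$. The two bounds agree up to a universal constant.

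### B. Comparison with affine controllers

**Proposition 4.** For every $\epsilon>0$ there are plants of arbitrarily large order $n$, with one input, one output, $N=1$ and $E=B$, for which Algorithm 1 keeps the state bounded with $|u|\le1+\epsilon$. Every affine controller

$$u(h)=u^0(h)+\sum_{t<h}Q(h,t)w(t)$$

that keeps the state bounded for all disturbances has $\sup_{h,w}|u(h)|\ge\sqrt n/2$.

On these plants, a scheme whose feasibility is certified by an infinite-horizon affine policy needs an actuator range that grows with the order.

### C. An integrator

Let $y(h+1)=y(h)+u_s(h)+d(h)$, with $y(0)=0$ and $|d|\le1$. The single-layer law $u_s^\circ=-\operatorname{sat}(y^\circ)$, where $\operatorname{sat}$ clips to $[-1,1]$, keeps $|y^\circ|\le1$. Against any committed plan, one of $d\equiv\pm1$ gives $|y(N)|\ge N$. Hence (14) requires $N\le\delta_y+1$.

For $\delta_s=1$ and $\delta_y\ge1$, the Riccati equation $P^2=(1+P)/\delta_y^2$ gives $\Lambda=P\le2/\delta_y$. So $N\Lambda\le4$ is necessary, and (13) is tight here up to a constant and its logarithm.

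### D. Discussions

The theory assumes an exact linear model, a measured state and symmetric bounds. For a general $E$, the preview level is itself the solution of a worst-case problem, and we do not claim that it is easy to compute. The forecaster of Theorem 1 is only shown to exist, whereas (6) is explicit but has a constant that grows like $\sqrt{\ln L}$. No attempt was made to optimize the numerical constants.

## VI. Conclusions

For the linear systems of Section II, worst-case dual-level control is equivalent, up to a factor independent of the plant dynamics, to control with one period of preview together with variance control. With freely planned slow inputs, this yields a semidefinite test for input disturbances and a Riccati rule for imposing time-scale separation on non-separable plants. Open problems include an efficient forecaster that attains (4), and a bound with the same preview factor $1+\theta$ for general convex disturbance sets.

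## Appendix

### A. Proof of Theorem 1

Put $\Gamma=\ln(360q/\theta^2)$. We prove (4) with the smaller constant $5.5\sqrt\Gamma$; the slack is used in Appendix F.

**Lemma 1.** Let $G\in\mathbb R^{D\times T}$ have rows of Euclidean norm at most $1$ and columns of Euclidean norm at most $\sqrt q$. There is a forecaster with $|\hat w(t)|\le1+\theta$ such that $\|G(w-\hat w)\|_\infty\le5.5\sqrt\Gamma$ for all $w\in[-1,1]^T$.

*Proof.* Index time by $t=1,\dots,T$. Let $R=\sqrt{2\Gamma}$ and $\beta=1/(2+\theta)$.

*1) A density that is insensitive to each sign.* Define

$$f(s)=\prod_{i=1}^D\cos^2(\pi s_i/2)\quad\text{on }(-1,1)^D,$$

and $f=0$ elsewhere. This is a probability density with mean zero. The function $\sqrt f$ is Lipschitz, and its partial derivatives are orthogonal in $L^2$, each with norm $\pi/2$. By the Cauchy–Schwarz inequality, every $a\in\mathbb R^D$ satisfies

$$
\begin{aligned}
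1-\int\min\{f(s),f(s+a)\}\,ds&=\tfrac12\|f-f(\cdot+a)\|_{L^1}\\
&\le\big\|\sqrt f-\sqrt f(\cdot+a)\big\|_{L^2}\le\tfrac\pi2\|a\|_2 .
\end{aligned}\tag{17}
$$

For $\varepsilon\in\{\pm1\}^T$, define the overflow $o(\varepsilon)=G\varepsilon-\operatorname{sat}_R(G\varepsilon)$, where $\operatorname{sat}_R$ clips each entry to $[-R,R]$. Let

$$F(s,\varepsilon)=2^{-T}f\big(s+o(\varepsilon)\big).$$

This is a probability density on $\mathbb R^D\times\{\pm1\}^T$. Since $o$ is odd, $s$ has mean zero under $F$. Moreover,

$$
F(s,\varepsilon)>0\ \Longrightarrow\ \|s+G\varepsilon\|_\infty\le R+1.\tag{18}
$$

Let $\varepsilon^t$ be $\varepsilon$ with entry $t$ flipped. The difference $|o_i(\varepsilon)-o_i(\varepsilon^t)|$ is at most $2|G_{it}|$. It vanishes unless $|(G\varepsilon)_i|>R$ or $|(G\varepsilon^t)_i|>R$. For uniform $\varepsilon$, Hoeffding's inequality bounds the probability of this event by $4\exp(-\Gamma)$. Therefore

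$$
\mathbb E\|o(\varepsilon)-o(\varepsilon^t)\|_2^2\le16q\exp(-\Gamma)=16\theta^2/360 .
$$

Define the overlap in coordinate $t$ by

$$m_t(F)=\tfrac12\sum_\varepsilon\int\min\{F(s,\varepsilon),F(s,\varepsilon^t)\}\,ds.$$

From (17), Jensen's inequality and $2\pi/\sqrt{360}<1/3$, we obtain

$$
m_t(F)\ge\tfrac12\Big(1-\frac\theta3\Big)\ge\tfrac12\Big(1-\frac{\theta}{2+\theta}\Big)=\beta.\tag{19}
$$

*2) Sorting.* As in [16], replace the signs by labels $b_t\in\{0,1\}$, working backwards. Put $F_T=F$ and

$$
F_{t-1}(s,\varepsilon_{<t},b_t,b_{>t})=
\begin{cases}
\min_{\varepsilon_t}F_t(s,\varepsilon_{\le t},b_{>t}),&b_t=1,\\[2pt]
\max_{\varepsilon_t}F_t(s,\varepsilon_{\le t},b_{>t}),&b_t=0.
\end{cases}
$$

Each step only permutes values within pairs. Hence $F_0(s,b)$ is a probability density, and $s$ still has mean zero under it.

The overlap is defined in the same way when some binary coordinates are labels. Sorting in a coordinate other than $t$ cannot decrease $m_t$. Indeed, writing $\wedge$ and $\vee$ for minimum and maximum, any four numbers satisfy

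$$
\big[(a_1\wedge a_2)\wedge(a_1'\wedge a_2')\big]+\big[(a_1\vee a_2)\wedge(a_1'\vee a_2')\big]\ge(a_1\wedge a_1')+(a_2\wedge a_2').
$$

The first bracket equals the smaller term on the right, and the second is at least the larger one. Thus $m_t(F_t)\ge\beta$ by (19).

The mass of $F_{t-1}$ on $\{b_t=1\}$ equals $m_t(F_t)$, and the remaining sorts preserve this mass. Consequently

$$\beta_t:=\mathbb P_{F_0}(b_t=1)\ge\beta.$$

*3) The forecaster.* Given $w$, consider the following auxiliary experiment. Draw $(s,b)$ from $F_0$, and generate $\varepsilon_1,\dots,\varepsilon_T$ in order.

- If $b_t=0$, choose the sign that maximizes $F_t(s,\varepsilon_{\le t},b_{>t})$, taking $+1$ in a tie.
- If $b_t=1$, draw a fresh independent sign with mean $\beta w(t)/\beta_t\in[-1,1]$.

In both cases, $F_t(s,\varepsilon_{\le t},b_{>t})\ge F_{t-1}(s,\varepsilon_{<t},b_{\ge t})$. Hence $F(s,\varepsilon)\ge F_0(s,b)>0$ almost surely. Define

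$$
\hat w(t)=-\beta^{-1}\,\mathbb E\big[\varepsilon_t\mathbf 1_{\{b_t=0\}}\big].
$$

This number is determined by the law of $(s,b,\varepsilon_{<t})$, so it is a deterministic function of $w(1),\dots,w(t-1)$. Also,

$$|\hat w(t)|\le(1-\beta)/\beta=1+\theta.$$

By construction, $\mathbb E\varepsilon_t=\beta(w(t)-\hat w(t))$. Since $\mathbb Es=0$, we have

$$\beta\,G(w-\hat w)=\mathbb E[s+G\varepsilon].$$

Now (18) and $\Gamma\ge\ln360$ give

$$
\|G(w-\hat w)\|_\infty\le3\big(1+\sqrt{2\Gamma}\big)\le5.5\sqrt\Gamma.\qquad\square
$$

To prove the theorem, discard the zero filters and fix a horizon $T$. Let $G$ have rows indexed by $(i,k)$ and columns by $t$, with $0\le k,t<T$. Its entries are $g_i(k-t)/\|g_i\|_2$ for $t\le k$, and zero otherwise. Its rows have norm at most $1$ and its columns norm at most $\sqrt q$. Lemma 1 therefore gives the required bounds for $k<T$.

The forecasters with values in $[-1-\theta,1+\theta]$ form a product of compact intervals, indexed by the finite histories. This product is compact by Tychonoff's theorem. The forecasters that satisfy the bounds for $k<T$ form a nonempty closed subset, because each inequality involves finitely many coordinates. These subsets decrease with $T$, so their intersection is nonempty. $\square$

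### B. Proof of Proposition 1

Let $\Omega(k)=\sum_{i,s,t}W_{ist}(k)$. For $|a|\le1$, Hoeffding's lemma applied to a sign with mean $a$ gives

$$
\tfrac{1+a}2\,\phi_k(1-a)+\tfrac{1-a}2\,\phi_k(-1-a)\le\Omega(k).
$$

Thus the two closed sets $\{a\in[-1,1]:\phi_k(\pm1-a)\le\Omega(k)\}$ cover $[-1,1]$. They contain $\pm1$, respectively, so they intersect by connectedness. By (6) and convexity of $\phi_k$,

$$\phi_k\big(w(k)-\hat w(k)\big)\le\Omega(k).$$

At each step, $2q$ new weights equal to one are added. Therefore

$$\Omega(k+1)\le\exp(-1/L)\,\Omega(k)+2q.$$

Since $\Omega(0)=2qL$ and $\exp(-1/L)\le L/(L+1)$, induction gives $\Omega(k)\le2q(L+1)$.

Let $\bar\zeta$ be the sum (2) for the filter $\bar g_i$, restricted to lags below $L$. The term of $\phi_k(w(k)-\hat w(k))$ with indices $(i,s,k)$ is at least $\exp(s\eta\bar\zeta-\eta^2/2-1)$. Hence

$$\eta|\bar\zeta|\le\eta^2/2+1+\ln(2q(L+1))=\eta^2.$$

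The remaining lags contribute at most $2\sum_{t\ge L}|g_i(t)|$ to $|\zeta_i(k)|$. $\square$

### C. Proof of Proposition 2

Suppose that a dual-level controller attains $\sigma$. Choose $H$ such that $A+HC$ is Schur stable. The identity

$$x(h+1)=(A+HC)x(h)-Hy(h)+Bu(h)+Ew(h)$$

shows that $x$ has bounded second moments. So do the plans, whose entries are inputs.

The second-moment matrices $S(h)$ of $(\xi(h),v(h))$ are therefore bounded, and they satisfy the variance inequalities in (8). Since $w(h)$ is independent of $(\xi(h),v(h))$, their upper left blocks satisfy

$$X(h+1)=\Phi_jS(h)\Phi_j^\top+\bar E\bar E^\top.$$

For each phase $j$, average over the first $T$ periods, and pass to a common convergent subsequence. The boundary terms are $O(1/T)$, so the limits satisfy (8).

Conversely, let (8) hold. The Schur complement gives

$$\begin{bmatrix}I\\K_j\end{bmatrix}X_j\begin{bmatrix}I\\K_j\end{bmatrix}^\top\preceq S_j.$$

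Starting from $\xi(0)=0$, induction shows that under $v=K_j\xi$ the second moments of $\xi(h)$ and $(\xi(h),v(h))$ are bounded by $X_j$ and $S_j$. Hence $\mathbb Ez_i(h)^2\le\sigma_i^2$. $\square$

### D. Proofs of Theorem 2 and Corollary 1

*1) Admissibility.* The forecasts through period $k$ depend only on disturbances before time $kN$. The same is then true of $\bar u$ over period $k$ and of the plan correction. Both plans lie in $\mathcal V$, and so does their sum. The fast correction at time $h$ depends only on disturbances before $h$. Thus Algorithm 1 is a dual-level controller.

*2) The bound.* By linearity of (1), $z=z'+z''$, where $z'$ is generated by $(\bar u,\hat w)$. Since $\hat w/(1+\theta)$ lies in the unit box, $|z_i'|\le(1+\theta)\rho_i$.

The remainder $z''$ is the response (9) to $w-\hat w$. Apply Theorem 1 to each stream, and then the Cauchy–Schwarz inequality with (10):

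$$
|z_i''(kN+j)|\le c(Np,\theta)\sum_\alpha\|g^\alpha_{ij}\|_2\le c(Np,\theta)\sqrt{Nr}\,\sigma_i .
$$

If $\sigma_i=0$, the filters $g^\alpha_{ij}$ vanish and need not be counted. This proves part (1).

*3) The converse.* A dual-level controller is also a previewing controller, and a pointwise bound implies the same RMS bound. This proves part (2).

*4) The corollary.* Every dual-level controller is a single-layer controller. With free planning, every single-layer controller is a previewing controller. Together with Theorem 2, these facts give (12).

If $E=BM$, the previewing law $u=-Mw$ keeps $x=0$. Under the hypothesis of part (2), $\bar z$ is therefore a preview level. Apply Proposition 2 and Theorem 2 with $\theta=1$. Finally, $2+6\sqrt{\ln720}<18$. $\square$

### E. Proof of Theorem 3

State measurements reveal the past values of $d$, so the controller can simulate $x^\circ$ and $u^\circ$. The difference $\tilde x=x-x^\circ$ starts at zero and satisfies

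$$
\tilde x(h+1)=A\tilde x(h)+B_su_s(h)+B_f\big(u_f(h)-u_f^\circ(h)\big)-B_su_s^\circ(h).
$$

This is (1) with $w=u_s^\circ$, $E=-B_s$, $r=m_s$, and fast input $u_f-u_f^\circ$. The previewing law $u_s=w$, $u_f=u_f^\circ$ has level one on the slow inputs and zero elsewhere. It remains to find an RMS level.

Write $V(x)=x^\top Px$ and $\|u_s\|_\delta^2=\sum_lu_{s,l}^2/\delta_{s,l}^2$. Since $\delta_s\le1$, we have $V(B_su_s)\le\Lambda\|u_s\|_\delta^2$. Let $(u_s,u_f)$ be the optimal input at $x$, with successor $x^+$. The triangle and Cauchy–Schwarz inequalities give

$$
V(x^+-B_su_s)\le\big(\sqrt{V(x^+)}+\sqrt\Lambda\,\|u_s\|_\delta\big)^2\le(1+\Lambda)\big(V(x^+)+\|u_s\|_\delta^2\big).
$$

So if $u_s$ is replaced by zero, the stage cost plus the next value is at most $(1+\Lambda)V(x)$. By induction, every $x$ admits an input sequence whose slow part vanishes for the first $N-1$ steps and whose total cost is at most $(1+\Lambda)^{N-1}V(x)$.

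Take such a sequence for each column of $E$. Respond to $w_l(h)$ by starting the $l$-th sequence at time $h+1$, scaled by $w_l(h)$, and superpose the responses. The slow input then depends on $w(h)$ only from time $h+N$ onward, so this is a dual-level controller. It attains an RMS level with

$$
\sum_i\sigma_i^2/\delta_i^2\le\Lambda(1+\Lambda)^{N-1}.
$$

Condition (13) implies $N\Lambda\le1/200$, and hence $(1+\Lambda)^{N-1}\le37/36$. Using (13) again, $c(Np,\theta)\sqrt{Nm_s}\,\sigma_i\le\delta_i$ for every $i$. Theorem 2 now gives (14). $\square$

### F. Proof of Theorem 4

Consider one stream, and a forecaster $a[\cdot]$ from Appendix A for given filters. Replacing it by $(a[w]-a[-w])/2$ preserves its bounds and makes its first forecast zero.

For an arbitrary real sequence $w$, put $\mu_k=\max_{t\le k}|w(t)|$ and $\mu_{-1}=0$. Let $w^*(k)=w(k)/\mu_k$, with $0/0=0$. At each time $t$, start a new copy $a^{(t)}$ of the forecaster on $w^*(t),w^*(t+1),\dots$, and set

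$$
\hat w(k)=\sum_{t\le k}(\mu_t-\mu_{t-1})\,a^{(t)}(k).
$$

Because $a^{(k)}(k)=0$, this uses only values before time $k$. Since also

$$w(k)=\sum_{t\le k}(\mu_t-\mu_{t-1})\,w^*(k),$$

summing the bounds of the copies gives

$$
|\hat w(k)|\le(1+\theta)\mu_k,\qquad|\zeta_i(k)|\le5.5\sqrt\Gamma\,\|g_i\|_2\,\mu_k.\tag{20}
$$

The finitely many filters in (9) decay exponentially. Choose $\lambda<1$ so close to one that each weighted filter $\lambda^{-t}g(t)$ has norm at most $\frac{12}{11}\|g\|_2$. Apply the construction above to the weighted filters and the sequence $\lambda^{-k}w(k)$, and multiply the forecast by $\lambda^k$. This gives (20) for the original filters, with $5.5$ replaced by $6$ and $\mu_k$ replaced by $\max_{t\le k}\lambda^{k-t}|w(t)|$.

Use these forecasters in Algorithm 1 with $\bar u=-M\hat w$. Summing over the streams as in Appendix D gives (15). $\square$

### G. Proof of Proposition 3

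Let $e(h)=\sum_{l=1}^r(u_l(h)+w_l(h))$, so that $|e|\le3r$. We use outputs of the form

$$
y(h)=\frac1{\sqrt{JNr}}\sum_{j=1}^J\sum_{t=0}^{N-1}a_j(t)\,e(h-jN+t),\qquad|a_j(t)|\le1.
$$

They are realized by a shift register and have RMS value at most one when $u=0$. The disturbance in a period may be chosen after its plan, since the plan depends only on earlier disturbances.

*1) Many outputs.* Let $J=1+\lfloor\log_2p_y\rfloor$. Take one output for each pattern of constants $a_j\in\{\pm1\}$ with $a_1=1$, repeating outputs if needed. In each period, set all disturbances to the sign of the sum of the planned inputs, taking $+1$ if that sum is zero. Each period sum of $e$ then has magnitude at least $Nr$. One output matches all these signs up to a common sign. At time $JN$, its magnitude is at least $\sqrt{JNr}$.

*2) One output, with $N\ge400$.* Let $J=\lfloor\log_8(N/50)\rfloor$, $\omega_j=2\pi/8^j$, and $a_j(t)=\cos\omega_jt$. Define

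$$
b_j=\sum_{t=0}^{N-1}\exp(\mathrm i\omega_jt)\,e\big((J-j)N+t\big).
$$

In period $J-j$, take every $w_l$ equal to $\pm\cos\omega_jt$, with the sign of the plan's contribution to $\operatorname{Re}b_j$. Counting the complete cycles of the cosine gives

$$
|b_j|\ge r\sum_{t=0}^{N-1}\cos^2\omega_jt\ge r(N-8^J)/2\ge0.49Nr.
$$

At time $JN+\tau$ with $0\le\tau<8^J$, the $j$-th inner sum differs from $\operatorname{Re}(\exp(-\mathrm i\omega_j\tau)b_j)$ by at most $6r\tau\le0.12Nr$.

The phase $\omega_j\tau$ modulo $2\pi$ depends only on the lowest $j$ base-8 digits of $\tau$, and the $j$-th digit moves it in steps of $\pi/4$. Choose the digits successively so that every $\exp(-\mathrm i\omega_j\tau)b_j$ has argument at most $\pi/8$ in magnitude. Since $0.49\cos(\pi/8)-0.12>0.3$, we obtain $y(JN+\tau)\ge0.3\sqrt{JNr}$. This output can be repeated $p_y$ times.

The larger available value of $J$ is at least a universal multiple of $\ln(2Np_y)$, which proves the claim. $\square$

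### H. Proof of Proposition 4

We use a power-sum construction of Montgomery [20]. Let $\wp$ be an odd prime, and let $\chi$ be a multiplicative character modulo $\wp$ of order $\wp-1$. Put

$$\omega_a=\chi(a)\exp(2\pi\mathrm ia/\wp),\qquad 1\le a<\wp.$$

These numbers are distinct, because their $(\wp-1)$-th powers are distinct. The evaluation of Gauss sums gives $|\sum_a\omega_a^j|\le\sqrt\wp$ for $1\le j<\wp(\wp-1)$.

Let $R=\exp(\wp^{-3/2})$. Take a real, minimal, single-input single-output plant whose poles are simple and form the set of all $R\omega_a$ and their conjugates. Its order satisfies $\wp-1\le n\le2(\wp-1)$.

*1) Algorithm 1.* Use the state feedback that reflects all poles in the unit circle. The transfer function from $w$ to $u+w$ then has constant modulus $R^n$ on the circle and leading coefficient one. Hence

$$\sigma_u^2=R^{2n}-1\le\exp(4/\sqrt\wp)-1,$$

and the output has a finite RMS level. With the previewing law $u=-w$, Theorem 2 gives a bounded output and $|u|\le1+\theta+c(2,\theta)\sigma_u$. This is at most $1+\epsilon$ if $\theta=\min\{1,\epsilon/2\}$ and $\wp$ is large. Observability then bounds the state.

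*2) Affine controllers.* Suppose that $|u|\le\gamma$ for all disturbances. Then $\sum_t|Q(h,t)|\le\gamma$ for every $h$. The difference between the responses to a unit impulse at time $t$ and to the zero disturbance is bounded. Every mode is unstable and controllable, so

$$
1+\sum_{h>t}Q(h,t)(R\omega_a)^{t-h}=0\qquad\text{for all }a.
$$

Averaging over $a$ gives $1\le\sum_{h>t}|Q(h,t)|\,\kappa_{h-t}$, where

$$\kappa_j=\frac{R^{-j}}{\wp-1}\Big|\sum_a\omega_a^j\Big|\le R^{-j}.$$

Put $\kappa=\sqrt\wp/(\wp-1)$. For $1\le j<\wp(\wp-1)$, the Gauss sum bound gives $\kappa_j\le\kappa$. For larger $j$, we have $\kappa_j\le\exp(-1/\kappa)\le\kappa$.

Sum over $t<T$, and treat $h<T$ and $h\ge T$ separately. This yields

$$T\le\gamma\kappa T+\gamma/(R-1).$$

Letting $T\to\infty$ gives $\gamma\ge1/\kappa\ge\sqrt n/2$. $\square$
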